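\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\| #1 \|_1}
\newcommand{\gl}{\gamma_{lin}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent{\sc Proof.} }{\qed\par\medskip}

\begin{document}

\title{Minimal Upper Bounds of Arbitrary\\ Perturbed Affine Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimal Upper Bounds of Perturbed Affine Sets}
\institute{}
\maketitle

\begin{abstract}
This article constructs a minimal upper bound for any finite family of perturbed affine sets, the elements of the zonotopic abstract domain of Goubault and Putot. The bound also gives every variable its smallest possible range. For rational data and a fixed number of variables, it is computed exactly in polynomial time. If the number of variables is part of the input, no polynomial-time join is always minimal unless P${}={}$NP.
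\end{abstract}

\section{Introduction}

We study the join in the abstract domain of perturbed affine sets, introduced by Goubault and Putot \cite{GP09}. An element of this domain is a zonotope parametrized by noise symbols, some of which stand for the inputs of a program. The order respects this parametrization, so an analysis keeps relations between inputs and current values. Least upper bounds need not exist, and the natural requirement on a join is that it return a \emph{minimal} upper bound, or \emph{mub}.

Two joins are given in \cite{GP09}. The first returns a mub of two elements provided that their perturbation zonotopes are equal, but it may enlarge the ranges of the variables. The second applies to all pairs and has optimal ranges, but need not be minimal. The computation of a mub in general is left open there.

We obtain both properties at once, for any finite number of arguments and with no hypothesis on them (Theorem~\ref{main}). For $p$ variables and rational data of bit length $L$, the result is rational and is computed in time $L^{O(p^2)}$. It is minimal among upper bounds with any finite number of perturbation symbols. This join costs more than those of \cite{GP09}, and may create more symbols. Some increase in cost is necessary: under the Exponential Time Hypothesis (ETH), no join that is always minimal runs in time $L^{o(p)}$ (Theorem~\ref{hard}).

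\paragraph{Related work}
Mubs for a single variable are studied in \cite{GP08}. Ghorbal, Goubault and Putot \cite{GGP10} add constraints on the noise symbols and compute one-variable mubs in some cases. For several variables they note the difficulty of the problem and use an over-approximation. Goubault, Le Gall and Putot \cite{GLP12} give a join that preserves affine relations common to its arguments. We reuse their idea of eliminating variables in Section~\ref{further}. To our knowledge, no earlier join is minimal on all inputs.

On the geometric side, Guibas, Nguyen and Zhang \cite{GNZ03} compute an enclosing zonotope of least area for points in the plane. In higher dimension they approximate the least total length of the generators, which does not ensure minimality for inclusion. We obtain exact minimality for inclusion in every dimension, but optimize neither length nor volume. Our lower bound is a short consequence of the hardness of zonotope containment, due to Kulmburg and Althoff \cite{KA21} and to Froese, Grillo, Hertrich and Stargalla \cite{FGHS}. The construction uses two classical tools, gift wrapping \cite{Jarvis} and Carath\'eodory's theorem.

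\paragraph{Contents}
Section~\ref{examples} recalls the domain and gives two examples. Section~\ref{notations} collects properties of zonotopes. In Section~\ref{enclosing} we build a minimal zonotope around a symmetric set of points, one coordinate at a time. Section~\ref{join} derives the join operator and the lower bound.

\section{Joining input/output relations}\label{examples}

\paragraph{Perturbed affine sets}
The definitions are those of \cite{GP09}. Let ${\cal M}(m,p)$ be the space of real $m\times p$ matrices. For such a matrix $A$ with rows $a_j$, let $\gl(A)\subseteq\R^p$ be the Minkowski sum $\bigoplus_j[-a_j,a_j]$. Its support function is $t\mapsto\norm{At}$.

A \emph{perturbed affine set} is a pair $X=(C^X,P^X)\in{\cal M}(n+1,p)\times{\cal M}(m,p)$. It gives the $l$th variable the form
\[
c^X_{0l}+\sum_{i=1}^n c^X_{il}\varepsilon_i+\sum_{j=1}^m p^X_{jl}\eta_j ,
\]
where the central symbols $\varepsilon_i$ and the perturbation symbols $\eta_j$ vary in $[-1,1]$. The interval of values of this form is its \emph{range} $I_l(X)$. Elements that we compare share $n$ and $p$, but may have different $m$. We write $X\le Y$ when
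\begin{equation}\label{order}
\gl(C^Y-C^X)\oplus\gl(P^X)\subseteq\gl(P^Y),
\end{equation}
that is, when $\norm{(C^Y-C^X)t}+\norm{P^Xt}\le\norm{P^Yt}$ for all $t\in\R^p$.

This is a partial order once we identify elements with the same $C$ and the same zonotope $\gl(P)$, as we do throughout. Moreover $X\le Y$ implies $I_l(X)\subseteq I_l(Y)$ \cite[Lemmas 4 and 5]{GP09}. A \emph{mub} of $X_1,\dots,X_r$ is an upper bound of this family with no other upper bound below it.

\paragraph{Introductory examples}
Suppose that the two branches of a test end in the states $X$ and $Y$ below:
\begin{equation}\label{octa}
X=\begin{pmatrix}\frac12\eta_1+\frac12\eta_2\\[2pt] \frac12\eta_1-\frac12\eta_2\\[2pt] 0\end{pmatrix},\quad
Y=\begin{pmatrix}0\\[2pt]0\\[2pt] \eta_1\end{pmatrix},\quad
Z=\begin{pmatrix}\frac14\eta_1+\frac14\eta_2+\frac12\eta_3\\[2pt] \frac14\eta_1+\frac14\eta_2-\frac12\eta_3\\[2pt] \frac12\eta_1-\frac12\eta_2\end{pmatrix}.
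\end{equation}
Their perturbation zonotopes differ, so the mub formula of \cite[Lemma 9]{GP09} does not apply. They share no affine relation, and their convex hull is an octahedron, which is not a zonotope. The operator $\nabla$ of \cite[Lemma 10]{GP09} returns the cube $[-1,1]^3$. We shall see that $Z$ is a mub. It has the same ranges as the cube and a quarter of its volume.

The central part raises a second difficulty. Take $X=\varepsilon_1$ and $Y=2\varepsilon_1+\eta_1$. The operator $\nabla$ returns $\varepsilon_1+2\eta_2$, whose perturbation is minimal for its central part. This is not a mub, since $X\le Y$ and so the only mub is $Y$.

\section{Zonotopes: notations and properties}\label{notations}

Unless stated otherwise, zonotopes are centered at $0$. The zonotope $K=\bigoplus_{j=1}^k[-g_j,g_j]\subseteq\R^d$ has \emph{generators} $g_j$ and support function $h_K(t)=\sum_j|\scal{g_j}{t}|$. The generators are \emph{reduced} if they are nonzero and pairwise non-parallel. Any list can be reduced by deleting zeros and merging parallel vectors. For $\lambda\in\R^k$ with $\lambda\ge0$, let $K_\lambda$ be the zonotope with generators $\lambda_jg_j$.

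The \emph{size} of a finite family of rationals is the least $\beta\ge1$ such that they can be written over a common denominator, with this denominator and all numerators at most $2^\beta$ in absolute value. By Cramer's rule, a vertex of a polyhedron described by data of size $\beta$ has size at most $\beta$ times a polynomial in the numbers of variables and constraints. Linear programs are solvable in polynomial time \cite{Schrijver}. All running times count bit operations.

The following facts are standard.

\begin{lemma}\label{facts}
Let $K\subseteq\R^d$ be a zonotope given by $k$ generators.
\begin{enumerate}
\item[(a)] Its reduced generators are unique up to order and signs.
\item[(b)] If $k\ge1$, it has at most $2k^{d-1}$ vertices.
\item[(c)] There is a set $T$ of $(k+2)^{O(d)}$ vectors such that, for all $\lambda\ge0$,
\[K_\lambda=\{x\mid \scal{t}{x}\le h_{K_\lambda}(t)\text{ for all }t\in T\}.\]
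\end{enumerate}
For generators of size $\beta$, the vertices and $T$ are computed in time $(k+2)^{O(d)}\beta^{O(1)}$.
\end{lemma}

\begin{pf}
For reduced generators, $h_K$ fails to be differentiable exactly on the hyperplanes $g_j^\perp$, and its gradient jumps by $2g_j$ across $g_j^\perp$. This gives (a).

The vertices correspond to the cells of this arrangement, which number at most $2\sum_{i<d}\binom{k-1}{i}\le2k^{d-1}$. To list them, add the generators one at a time and discard non-vertices by linear programming.

For (c), let $F$ be the span of the generators. Put in $T$, with both signs, a basis of $F^\perp$ and a normal in $F$ to each hyperplane of $F$ spanned by generators. Each cell of the arrangement in $F$ is a cone generated by elements of $T$, and $h_{K_\lambda}$ is linear on it. Hence the inequalities for $t\in T$ imply those for all $t$.
\end{pf}

\section{Minimal enclosing zonotopes}\label{enclosing}

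\subsection{Rationale}

Let $S=-S$ be a finite set. A zonotope $K\supseteq S$ is \emph{minimal around $S$} if it is the only zonotope $K'$ with $S\subseteq K'\subseteq K$. The difficulty in proving minimality is that the generators of $K'$ may be unrelated to those of $K$.

Let $\pi$ forget the last coordinate, and suppose that $\pi(K)$ is already minimal around $\pi(S)$. Then $\pi(K')=\pi(K)$. We show that zonotopes with a given projection are described by one number and a list of concave functions of one variable. The number is minimized by a linear program, and the functions are then minimized one after the other.

\subsection{Lifts}

Fix a zonotope $B\subseteq\R^d$ with reduced generators $g_1,\dots,g_k$. A \emph{lift} of $B$ is a zonotope $K\subseteq\R^{d+1}$ with $\pi(K)=B$. For $v\in B$, let
\[\Phi(v)=\Big\{\xi\in[-1,1]^k \;\Big|\; \sum_j\xi_jg_j=v\Big\}.\]
The \emph{nodes} of a piecewise affine function on a compact interval are the endpoints of the interval and the points where the slope changes. Such functions are always continuous, with finitely many nodes.

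\begin{definition}
A \emph{profile} is a concave piecewise affine function on $[-1,1]$ whose values at $-1$ and $1$ are opposite. For $w\ge0$ and profiles $f=(f_1,\dots,f_k)$, put
\[
K(w,f)=\big(\{0\}\times[-w,w]\big)\oplus\bigoplus_{j=1}^k\{(xg_j,y)\mid |x|\le1,\ -f_j(-x)\le y\le f_j(x)\}.
\]
\end{definition}

The $j$th summand is a zonotope of dimension at most two. It has one generator
\begin{equation}\label{gens}
\tfrac12\big((a''-a')g_j,\ f_j(a'')-f_j(a')\big)
\end{equation}
for each pair of consecutive nodes $a'<a''$ of $f_j$.

\begin{lemma}\label{lifts}
\begin{enumerate}
\item[(a)] The lifts of $B$ are exactly the sets $K(w,f)$.
\item[(b)] If $S=-S$ and $\pi(S)\subseteq B$, then $S\subseteq K(w,f)$ if and only if, for each $(v,z)\in S$, some $\xi\in\Phi(v)$ satisfies $w+\sum_jf_j(\xi_j)\ge z$.
\item[(c)] If $K(w',f')\subseteq K(w,f)$, then $w'\le w$, and $w'+f'_j\le w+f_j$ for all $j$.
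\end{enumerate}
\end{lemma}

\begin{pf}
(a) Clearly $K(w,f)$ is a lift. Conversely, take a lift. Its generators in the kernel of $\pi$ give a segment $\{0\}\times[-w,w]$. By Lemma~\ref{facts}(a), each other generator is, up to sign, of the form $(\theta g_j,y)$ with $\theta>0$, and for each $j$ these $\theta$ sum to $1$. Sorted by decreasing $y/\theta$, with equal slopes merged, they are the vectors (\ref{gens}) of a profile $f_j$.

(b) The highest point of $K(w,f)$ above $v$ has height $w+\max_{\xi\in\Phi(v)}\sum_jf_j(\xi_j)$. The condition for $(v,z)$ says that $z$ is at most this height. By symmetry, the condition for $(-v,-z)$ says that $z$ is at least the height of the lowest point.

(c) The case $k=0$ is clear. Otherwise fix $j$, and choose $t$ orthogonal to $g_j$ and to no other $g_l$ (take $t=0$ if $k=1$). The linear form $(t,0)$ has the same maximum on both lifts. So the face where it is maximal on $K(w',f')$ is contained in the corresponding face of $K(w,f)$. The latter is
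\[(u,b)+\{(xg_j,y)\mid |x|\le1,\ -w-f_j(-x)\le y\le w+f_j(x)\},\]
where $u=\sum_{l\ne j}\mathrm{sign}\scal{t}{g_l}\,g_l$ and $b\in\R$. The former has the same form, with the same $u$ and some $b'$. Comparing upper boundaries at $x$ and lower boundaries at $-x$ gives
\[\pm(b'-b)+w'+f'_j(x)\le w+f_j(x)\]
for both signs. Hence $w'+f_j'\le w+f_j$. Adding the cases $x=1$ and $x=-1$ gives $w'\le w$.
\end{pf}

\subsection{Lowering one profile}

A function $u$ on $[-1,1]$ \emph{reaches} a function $\varphi$ defined on a subinterval if $u(x)\ge\varphi(x)$ for at least one $x$.

\begin{lemma}\label{wrap}
Let $\varphi_1,\dots,\varphi_N$ be piecewise affine functions on nonempty compact intervals $D_i\subseteq[-1,1]$. Let $f$ be a profile that reaches them all, and let $A$ be the set of all nodes of $f,\varphi_1,\dots,\varphi_N$. There is a profile $f^*\le f$ that reaches them all, such that:
\begin{enumerate}
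\item[(a)] every profile $u\le f^*$ that reaches them all equals $f^*$;
\item[(b)] $f^*$ has at most $N$ nodes in $(-1,1)$, and each such node $a$ belongs to $A$ and satisfies $f^*(a)=\varphi_i(a)$ for some $i$.
\end{enumerate}
For rational data, $f^*$ is computed in polynomial time from the nodes and values of the given functions.
\end{lemma}

\begin{pf}
Add a function $\varphi_0$ with domain $D_0=\{1\}$ and value $f(1)$. For $0\le i\le N$ put
\[E_i=\{(a,\varphi_i(a))\mid a\in A\cap D_i,\ \varphi_i(a)\le f(a)\}.\]
This set is nonempty, because $f-\varphi_i$ attains its maximum at a point of $A$.

\emph{Construction.} We choose points $q_s=(a_s,y_s)$ from left to right, starting with $q_0=(-1,f(-1))$. Call $i$ \emph{pending} at step $s$ if no point of $E_i$ with abscissa at most $a_s$ lies on or below the polygonal line $q_0\cdots q_s$. We maintain the following invariant, with $\sigma_{-1}=+\infty$: for each pending $i$, some point of $E_i$ lies strictly to the right of $q_s$, and the slope from $q_s$ to it is at most $\sigma_{s-1}$. This holds for $s=0$.

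If $a_s<1$, then the index $0$ is pending. For each pending $i$, consider the points of $E_i$ strictly to the right of $q_s$. Select the one with least slope from $q_s$, taking the leftmost in case of a tie. Let $i_s$ be a pending index whose selected slope is greatest. Call this slope $\sigma_s$, and call the selected point $q_{s+1}$.

The invariant gives $\sigma_s\le\sigma_{s-1}$. All selected points lie on or below the line through $q_s$ and $q_{s+1}$. So if $i$ remains pending, its selected point is strictly to the right of $q_{s+1}$, and the invariant is preserved.

The index $i_s$ is never pending again. After at most $N+1$ steps we therefore reach abscissa $1$, where by the invariant no index is pending. Let $f^*$ be the function whose graph is the polygonal line. It is concave and reaches every $\varphi_i$. We have $f^*\le f$, since $f$ is concave and every $q_s$ lies on or below its graph. As $f^*$ reaches $\varphi_0$, it has the same end values as $f$, so it is a profile. Interior points $q_s$ come from distinct nonzero indices, which gives (b). The claim on the running time is clear.

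\emph{Minimality.} Let $u$ be as in (a). Comparable profiles have the same end values, so $u(a_0)=y_0$ and $u$ reaches $\varphi_0$. Assume $u(a_s)=y_s$ with $a_s<1$. Put $i=i_s$ and $\ell(x)=y_s+\sigma_s(x-a_s)$. By concavity, $f^*\le\ell$ on $[-1,1]$.

Consider $a\in A\cap D_i$ with $\varphi_i(a)\le f^*(a)$. Then $(a,\varphi_i(a))\in E_i$, and $a>a_s$ because $i$ was pending. The selection rule gives $\varphi_i(a)\ge\ell(a)$. With the rule for ties, we get
\begin{equation}\label{touch}
\varphi_i(a)=f^*(a)=\ell(a)\quad\text{and}\quad a\ge a_{s+1}.
\end{equation}
In particular $f^*-\varphi_i\le0$ on $A\cap D_i$. This difference is affine between consecutive points of $A\cap D_i$. So a point where it is nonnegative either belongs to $A$, or lies between two consecutive points of $A$ at which it vanishes. Thus (\ref{touch}) holds at every $a\in D_i$ with $\varphi_i(a)\le f^*(a)$.

Since $u\le f^*$ reaches $\varphi_i$, it follows that $u(a)=\ell(a)$ for some $a\ge a_{s+1}$. Also $u(a_s)=\ell(a_s)$, so concavity gives $u\ge\ell=f^*$ on $[a_s,a_{s+1}]$. By induction on $s$, we have $u=f^*$.
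\end{pf}

\subsection{Adding one variable}

\begin{lemma}\label{minlift}
Let $S=\{(v_i,z_i)\mid 1\le i\le N\}$ be symmetric, with $\pi(S)\subseteq B$, and let $H=\max_i|z_i|$. There is a lift $K$ of $B$ with $S\subseteq K\subseteq B\times[-H,H]$ such that no other lift $K'$ satisfies $S\subseteq K'\subseteq K$. It has at most $k(N+1)+1$ generators.
\end{lemma}

\begin{pf}
If $k=0$, take $K=\{0\}\times[-H,H]$. Assume $k\ge1$.

\emph{Choice of $w$.} For each $i$, choose $2k$ vertices of $\Phi(v_i)$, one minimizing and one maximizing each coordinate, and let $\xi^i$ be their average. Put $J_i=\{j\mid |\xi^i_j|<1\}$. If $j\notin J_i$, then the $j$th coordinate is constant on $\Phi(v_i)$, equal to $\xi_j^i=\pm1$. Minimize $w$ over the variables $w,\alpha_j,\kappa_j$ subject to
\begin{equation}\label{lp1}
\begin{gathered}
w\ge0,\qquad |\alpha_j|\le\kappa_j\quad(1\le j\le k),\qquad w+\sum_j\kappa_j\le H,\\
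w+\sum_{j\notin J_i}\xi^i_j\alpha_j+\sum_{j\in J_i}\kappa_j\ge z_i\quad(1\le i\le N).
\end{gathered}
\end{equation}
The feasible set is a polytope containing the point $w=H$, $\alpha=\kappa=0$. Fix an optimal vertex $(w,\alpha,\kappa)$.

By Lemma~\ref{lifts}(b), any lift with $S\subseteq K(w',f')\subseteq B\times[-H,H]$ gives a feasible point, with $\alpha'_j=f'_j(1)$ and $\kappa'_j=\max f'_j$. Every such lift therefore has $w'\ge w$.

Let $\rho<1$ be the largest of $1/2$ and the numbers $|\xi^i_j|$ with $j\in J_i$. Let $f_j$ be the piecewise affine interpolation of
\[(-1,-\alpha_j),\quad(-\rho,\kappa_j),\quad(\rho,\kappa_j),\quad(1,\alpha_j).\]
It is a profile because $|\alpha_j|\le\kappa_j$. Using the points $\xi^i$ in Lemma~\ref{lifts}(b), we obtain $S\subseteq K(w,f)\subseteq B\times[-H,H]$ from (\ref{lp1}).

\emph{Choice of the profiles.} For $j=1,\dots,k$ in turn, use the current profiles to define
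\begin{equation}\label{phi}
\varphi_i(x)=z_i-w-\max\Big\{\sum_{l\ne j}f_l(\xi_l)\;\Big|\;\xi\in\Phi(v_i),\ \xi_j=x\Big\}.
\end{equation}
Its domain is the projection of $\Phi(v_i)$ on the $j$th coordinate, and it is convex and piecewise affine. With the other profiles fixed, $S\subseteq K(w,f)$ holds exactly when $f_j$ reaches all the $\varphi_i$. Replace $f_j$ by the profile $f_j^*$ of Lemma~\ref{wrap}. Both inclusions are preserved. At the end put $K=K(w,f^*)$. The number of generators follows from (\ref{gens}) and Lemma~\ref{wrap}(b).

\emph{Minimality.} Let $S\subseteq K(w',f')\subseteq K$. We know that $w'\ge w$, so Lemma~\ref{lifts}(c) gives $w'=w$ and $f'_l\le f^*_l$ for all $l$. Fix $j$. Profiles only decrease during the construction, so those used in (\ref{phi}) at step $j$ were at least the $f'_l$. Hence $f'_j$ reaches all the functions $\varphi_i$ of that step. Lemma~\ref{wrap}(a) gives $f'_j=f^*_j$.
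\end{pf}

Each of the $k$ steps uses numbers produced by the earlier ones. A polynomial bound for each step would therefore not suffice, and we bound the denominators over the whole construction.

\begin{lemma}\label{cost}
Suppose that $S$ and $g_1,\dots,g_k$ are rational and together have size $\beta$. Then the generators constructed in Lemma~\ref{minlift} have size at most $(d+k+N)^{O(1)}\beta$. They are computed in time $(d+k+N)^{O(d)}\beta^{O(1)}$.
\end{lemma}

\begin{pf}
After scaling, the data are integers. The minors of the matrix $(g_1,\dots,g_k)$ are then at most $\Delta=d!\,2^{d\beta}$ in absolute value. The points $\xi^i$, the number $\rho$ and the optimal vertex of (\ref{lp1}) have size $(d+k+N)^{O(1)}\beta$. Let $Q_0$ be their least common denominator.

Consider step $j$ and a point $a$ in the domain of $\varphi_i$. Choose a maximizer $\xi$ in (\ref{phi}), with $x=a$, for which the set
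\[J=\{l\ne j\mid \xi_l\text{ is not a node of }f_l\}\]
is smallest. Note that $|\xi_l|<1$ for $l\in J$. We make two observations.

First, the vectors $g_l$, $l\in J$, are independent. Otherwise we could move $\xi$ in both directions along a linear dependence among them. The objective is affine along this move, hence constant by optimality. Moving until a coordinate meets a node would make $J$ smaller.

Second, if $|a|<1$ and $a$ is a node of $\varphi_i$, then $g_j$ is not in their span. Otherwise we could move $\xi_j$ in both directions, compensating with the coordinates in $J$. Then $a$ would be interior to the domain of $\varphi_i$, and near $a$ this function would be bounded above by an affine function equal to it at $a$. Being convex, it would be affine near $a$, a contradiction.

We apply these observations to the equation
\begin{equation}\label{cramer}
ag_j+\sum_{l\in J}\xi_lg_l=v_i-\sum_{l\notin J\cup\{j\}}\xi_lg_l .
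\end{equation}

\emph{Abscissae.} Let $Q'$ be a common denominator of the nodes of the current profiles. A new node $a$ of $f_j^*$ is a node of some $\varphi_i$, with $|a|<1$. The right side of (\ref{cramer}) has denominator $Q'$, and the vectors on the left are independent. By Cramer's rule, $a$ has denominator $Q'\delta$ for some integer $1\le\delta\le\Delta$. At most $kN$ nodes are created in all. So the nodes of all profiles that ever occur have a common denominator $Q\le Q_0\Delta^{kN}$.

\emph{Ordinates.} The value of $f_j^*$ at an interior node $a$ is $\varphi_i(a)$, possibly for another $i$. Choose $\xi$ and $J$ for this pair $(i,a)$. Move $ag_j$ to the right of (\ref{cramer}). By the first observation, the $\xi_l$ with $l\in J$ have denominator $Q\delta$ for some integer $1\le\delta\le\Delta$.

If $\xi_l$ lies between the consecutive nodes $a'<a''$ of $f_l$, then $f_l(\xi_l)$ is a combination of $f_l(a')$ and $f_l(a'')$. Its coefficients have the integer $\delta Q(a''-a')\le2Q\Delta$ as a denominator. Since $|J|\le d$, each new value multiplies a common denominator of $w$ and the earlier values by at most $(2Q\Delta)^d$. All values at nodes thus have a common denominator at most $Q_0(2Q\Delta)^{dkN}$. They lie in $[-H,H]$, so (\ref{gens}) gives the stated size.

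\emph{Time.} At step $j$, let $K^{(j)}$ be the current lift without its $j$th summand. It has $O(kN)$ generators, and
\[\varphi_i(x)=\min\{y\mid (v_i-xg_j,\,z_i-y)\in K^{(j)}\}\qquad(|x|\le1).\]
By Lemma~\ref{facts}(c), the graph of $\varphi_i$ is the lower boundary of a polygon given by $(d+k+N)^{O(d)}$ explicit inequalities. Its nodes and values, and then $f_j^*$, are computed within the stated time.
\end{pf}

\subsection{Induction on the variables}

Between two lifts we reduce the number of generators. A \emph{bounding box} is a smallest enclosing product of intervals.

\begin{lemma}\label{thin}
Let $K\subseteq\R^d$ be minimal around a symmetric set $S$ of at most $N$ points. There is $\lambda\ge0$, with at most $d(N/2+1)$ nonzero entries, such that $K_\lambda$ is minimal around $S$ and has the same bounding box as $K$.
\end{lemma}

\begin{pf}
Let $g_j$ be the generators of $K$. For one point $v$ in each pair $\pm v$ of nonzero points of $S$, write $v=\sum_j\xi^v_jg_j$ with $|\xi^v_j|\le1$. Consider the system
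\[
\lambda\ge0,\qquad \sum_j\lambda_j\xi^v_jg_j=v\ \text{ for these }v,\qquad h_{K_\lambda}(e_l)=h_K(e_l)\quad(1\le l\le d),
\]
where $(e_l)$ is the standard basis. It has at most $d(N/2+1)$ linear equations, and $\mathbf 1=(1,\dots,1)$ is a solution. A vertex $\lambda$ of the solution set has at most that many nonzero entries. Every solution gives a zonotope that contains $S$ and has the bounding box of $K$.

Choose $0<\theta<1$ with $\theta\lambda\le\mathbf 1$. Then $\mu=(\mathbf 1-\theta\lambda)/(1-\theta)$ is also a solution, and $K=\theta K_\lambda\oplus(1-\theta)K_\mu$. If $K'$ is a zonotope with $S\subseteq K'\subseteq K_\lambda$, then $\theta K'\oplus(1-\theta)K_\mu$ lies between $S$ and $K$, so it equals $K$. Comparing support functions gives $K'=K_\lambda$.
\end{pf}

\begin{lemma}\label{geom}
Let $S\subseteq\R^p$ be a nonempty symmetric set of at most $N$ points, with $N\ge2$. There is a zonotope that is minimal around $S$, has the same bounding box as $S$, and has at most $p(N/2+1)$ generators. If $S$ is rational of size $\beta$, rational generators are computed in time $(pN)^{O(p)}\beta^{O(1)}$.
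\end{lemma}

\begin{pf}
Let $S_d$ be the projection of $S$ on the first $d$ coordinates. For $S_1$, take its convex hull. Suppose that $B$ has the required properties for $S_d$, and let $K$ be the lift given by Lemma~\ref{minlift} for $S_{d+1}$. It has the bounding box of $S_{d+1}$. If $S_{d+1}\subseteq K'\subseteq K$, then $S_d\subseteq\pi(K')\subseteq B$. So $K'$ is a lift of $B$, and $K'=K$. Lemma~\ref{thin} completes the induction step.

Every step starts with at most $pN$ generators. Lemma~\ref{thin} only requires vertices of polyhedra with $(pN)^{O(1)}$ variables and constraints. With Lemma~\ref{cost}, each step therefore multiplies the size by $(pN)^{O(1)}$. All sizes remain below $(pN)^{O(p)}\beta$, and the time bound follows.
\end{pf}

\begin{example}\label{exocta}
Let $S=\{\pm e_1,\pm e_2,\pm e_3\}$. The first lift has generators $g_1=(\frac12,\frac12)$ and $g_2=(\frac12,-\frac12)$. For the second, the optimal solutions of (\ref{lp1}) have $w=\alpha_1=\alpha_2=0$ and $\kappa_1+\kappa_2=1$. The vertex $\kappa=(1,0)$ leads to $f_1^*(x)=1-|x|$ and $f_2^*=0$. Formula (\ref{gens}) then gives the perturbation of $Z$ in (\ref{octa}).
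\end{example}

\section{The join operator}\label{join}

Fix $X_1,\dots,X_r\in{\cal M}(n+1,p)\times{\cal M}(m,p)$, with $r\ge1$. For a central matrix $C$, put
\[K_s(C)=\gl(C-C^{X_s})\oplus\gl(P^{X_s}),\]
and let $S(C)$ be the set of all vertices of $K_1(C),\dots,K_r(C)$. By (\ref{order}), $(C,P)$ is an upper bound of the family if and only if $S(C)\subseteq\gl(P)$.

\subsection{Correcting the central part}

Section~\ref{examples} showed that minimizing the perturbation for a fixed $C$ is not enough. However, once this is done, no new generator direction can occur in a smaller upper bound.

\begin{lemma}\label{central}
Let $W=(C,P)$, where $K=\gl(P)$ is minimal around $S(C)$. Let $g_1,\dots,g_k$ be the reduced generators of $K$, and let $T$ be given by Lemma~\ref{facts}(c). Minimize $\sum_{t\in T}h_{K_\lambda}(t)$ over $C'$ and $\lambda\ge0$, subject to
\begin{equation}\label{lp2}
\begin{aligned}
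\norm{(C'-C^{X_s})t}+\norm{P^{X_s}t}&\le h_{K_\lambda}(t)&&(t\in T,\ 1\le s\le r),\\
\norm{(C-C')t}+h_{K_\lambda}(t)&\le h_K(t)&&(t\in T).
\end{aligned}
\end{equation}
The minimum is attained. Every minimizer gives a mub $(C',P_\lambda)\le W$, where $P_\lambda$ has rows $\lambda_jg_j$.
\end{lemma}

\begin{pf}
Since $h_{K_\lambda}(t)$ is linear in $\lambda$, this becomes a linear program after adding variables that bound the absolute values. It is feasible at $(C,\mathbf 1)$ and bounded below, so the minimum is attained. By Lemma~\ref{facts}(c), the constraints say exactly that $X_s\le(C',P_\lambda)\le W$ for all $s$.

Let $(C'',P'')\le W$ be any upper bound. By the triangle inequality and (\ref{order}),
\[
K_s(C)\subseteq\gl(C-C'')\oplus K_s(C'')\subseteq\gl(C-C'')\oplus\gl(P'')\subseteq K
\]
for every $s$. Minimality of $K$ gives $\gl(C-C'')\oplus\gl(P'')=K$. By Lemma~\ref{facts}(a), each nonzero row of $P''$ is parallel to some $g_j$. Hence $\gl(P'')=K_\mu$ for some $\mu\ge0$, and $(C'',\mu)$ is feasible.

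Suppose moreover that $(C'',P'')\le(C',P_\lambda)$ for a minimizer $(C',\lambda)$. Then $h_{K_\mu}\le h_{K_\lambda}$, and optimality forces equality on $T$. So $K_\mu=K_\lambda$, and (\ref{order}) gives $C''=C'$.
\end{pf}

\begin{theorem}\label{main}
Let $X_1,\dots,X_r\in{\cal M}(n+1,p)\times{\cal M}(m,p)$ and $\nu=n+m+1$. The family has a mub $Z$ such that:
\begin{itemize}
\item for every variable $l$, $I_l(Z)$ is the smallest interval containing $I_l(X_1),\dots,I_l(X_r)$;
\item $Z$ has at most $p(r\nu^{p-1}+1)$ perturbation symbols.
\end{itemize}
If the input is rational, of total bit length $L$, a rational such $Z$ is computed in time $(2pr\nu^{p-1})^{O(p)}L^{O(1)}$. This is at most $L^{O(p^2)}$, hence polynomial for each fixed $p$.
\end{theorem}

\begin{pf}
We start from the central matrix of the operator $\nabla$ of \cite{GP09}, extended to $r$ arguments. Let $U_l$ be the smallest interval containing all the $I_l(X_s)$, and let $c_{0l}$ be its midpoint. For $i\ge1$, let $c_{il}$ be the point nearest to $0$ in the interval spanned by $c^{X_1}_{il},\dots,c^{X_r}_{il}$. Then
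\[|c_{il}|+|c_{il}-c^{X_s}_{il}|=|c^{X_s}_{il}|\qquad(i\ge1,\ 1\le s\le r).\]

By Lemma~\ref{facts}(b), $S(C)$ has at most $N=2r\nu^{p-1}$ points. Apply Lemma~\ref{geom} to it, and let $P$ have the resulting generators as rows. Then $W=(C,P)$ is an upper bound. As $\gl(P)$ has the bounding box of $S(C)$, the radius of $I_l(W)$ is
\begin{multline*}
\sum_{i\ge1}|c_{il}|+\max_s\big(\norm{(C-C^{X_s})e_l}+\norm{P^{X_s}e_l}\big)\\
=\max_s\big(|c_{0l}-c^{X_s}_{0l}|+\mathrm{radius}(I_l(X_s))\big).
\end{multline*}
This is the radius of $U_l$, so $I_l(W)=U_l$.

Lemma~\ref{central} gives a mub $Z\le W$ with at most $p(N/2+1)$ perturbation symbols. From $X_s\le Z\le W$ we get $I_l(Z)=U_l$.

For rational input, $S(C)$ has size $O(L)$ and is listed by Lemma~\ref{facts}. Lemma~\ref{geom} takes time $(pN)^{O(p)}L^{O(1)}$. The bit length of the linear program (\ref{lp2}), and hence the time to solve it, satisfies a bound of the same form.
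\end{pf}

\begin{example}
For $X$ and $Y$ in (\ref{octa}), we have $C=0$, and Example~\ref{exocta} gives $W=Z$. An upper bound below $W$ has its perturbation in $[-1,1]^3$. Applying (\ref{order}) along the three axes forces its central matrix to be $0$. So $Z$ is a mub. For $X=\varepsilon_1$ and $Y=2\varepsilon_1+\eta_1$, we get $W=\varepsilon_1+2\eta_1$, and (\ref{lp2}) corrects it to $Y$.
\end{example}

\subsection{Two complements}\label{further}

Mubs suffice to describe all upper bounds of a finite family.

\begin{lemma}\label{complete}
Every upper bound of $X_1,\dots,X_r$ lies above a mub.
\end{lemma}

\begin{pf}
Let $(C,P)$ be an upper bound, and write $S(C)=\{v_1,\dots,v_N\}$. We use a standard averaging over sign patterns. Let $K\supseteq S(C)$ have generators $g_j$, and write $v_i=\sum_j\xi^i_jg_j$ with $|\xi^i_j|\le1$. For $\sigma\in\{-1,1\}^N$ put
\[g_\sigma=\sum_j g_j\prod_{i=1}^N\frac{1+\sigma_i\xi^i_j}{2}.\]
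For each $j$, the products form a probability distribution on $\sigma$ under which $\sigma_i$ has mean $\xi^i_j$. So $\sum_\sigma\sigma_ig_\sigma=v_i$, and $\sum_\sigma|\scal{g_\sigma}{t}|\le h_K(t)$. Thus some zonotope with $2^N$ generators lies between $S(C)$ and $K$.

The lists of $2^N$ generators whose zonotope lies between $S(C)$ and $\gl(P)$ therefore form a nonempty compact set. Choose one that minimizes the integral of the support function over the unit sphere. This integral is strictly increasing for inclusion. By the previous paragraph, the chosen zonotope is minimal around $S(C)$. Now apply Lemma~\ref{central}.
\end{pf}

A \emph{common affine relation} is a vector $t$ with $P^{X_s}t=0$ and $C^{X_s}t=C^{X_1}t$ for all $s$. It is \emph{preserved} by $Z$ if $P^Zt=0$ and $C^Zt=C^{X_1}t$. Preserving relations can conflict with having optimal ranges. For instance, $(0,0,0)$ and $(1+\eta_1,1-\eta_1,2)$ both satisfy $x_3=x_1+x_2$, whereas optimal ranges force the center $(1,1,1)$. If relations are preferred, we can eliminate variables first, following \cite{GLP12}.

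\begin{corollary}
Let $F$ be the span of the rows of all the matrices $P^{X_s}$ and $C^{X_s}-C^{X_1}$, and suppose that $q=\dim F\ge1$. Choose $q$ variables such that the projection on them is injective on $F$. There is a mub that preserves all common affine relations and has optimal ranges on these variables. For rational input it is computed in time $L^{O(q^2)}$.
\end{corollary}

\begin{pf}
The common relations form the space $F^\perp$. So $Z$ preserves them all exactly when the rows of $P^Z$ and $C^Z-C^{X_1}$ lie in $F$. By (\ref{order}), the class of such $Z$ is closed downwards. Projection on the chosen variables is an order isomorphism from this class onto the perturbed affine sets in $q$ variables. Apply Theorem~\ref{main} to the projected family and take the preimage.
\end{pf}

\subsection{Dependence on the number of variables}

Consider the problem of deciding whether one rational zonotope in $\R^p$ is contained in another, both being given by a center and generators, with total bit length $L$. It is coNP-hard \cite{KA21}. Its complement is W[1]-hard for the parameter $p$, and under ETH it cannot be solved in time $\psi(p)L^{o(p)}$ for any computable $\psi$ \cite[Section 6]{FGHS}.

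\begin{theorem}\label{hard}
Consider an algorithm that returns a rational mub of any two rational perturbed affine sets with $n=0$. It cannot run in polynomial time unless $\mathrm{P}=\mathrm{NP}$. For computable $\psi$, it cannot run in time $\psi(p)L^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, nor in time $\psi(p)L^{o(p)}$ unless ETH fails.
\end{theorem}

\begin{pf}
When $n=0$, the central matrices are single vectors $c^X$ and $c^Y$. By symmetry and convexity, (\ref{order}) is equivalent to $c^X+\gl(P^X)\subseteq c^Y+\gl(P^Y)$. So deciding $X\le Y$ is the containment problem.

Let $Z$ be any mub of $X$ and $Y$. If $X\le Y$, then $Y$ is an upper bound below $Z$, so $Z=Y$. Conversely, $Z=Y$ implies $X\le Y$. By Lemma~\ref{facts}(a), we can test $Z=Y$ by comparing centers and reduced generators. This takes time polynomial in the lengths of the input and the output. Each of the three running times would thus carry over to containment.
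\end{pf}

\section{Conclusion and future work}

Every finite family of perturbed affine sets has a minimal upper bound with optimal ranges. For rational data, it can be computed in polynomial time when the number of variables is fixed. For $n=0$, the result is an inclusion-minimal zonotope, with free center, around a finite union of zonotopes.

Several questions remain. First, our exponent is quadratic in $p$, while the lower bound is linear. The gap comes from the growth of the coefficients over the successive lifts. Second, Lemma~\ref{complete} gives a mub below any prescribed upper bound, but no polynomial-time way to find one. Third, we do not know whether some mub always has a number of symbols polynomial in $p$, $r$ and $n+m$. Finally, the operator has not been implemented, and we make no claim about the convergence of fixpoint iterations that use it.

\end{document}
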